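# A Sharp Detection Boundary for Sparse Two-Sample Means with Well-Conditioned, Unstructured Covariance Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a sparse and faint difference between two high dimensional means can be detected, even if the covariance matrix cannot be estimated consistently. We assume comparable sample sizes, a dimension polynomial in them, eigenvalues bounded above and below, randomly placed signals, and a moment bound on quadratic forms that allows non-Gaussian data. Suppose the diagonal blocks of the covariance have spectral distribution $H$ and length $\gamma$ times the residual degrees of freedom. The minimax boundary is then the Ingster–Donoho–Jin curve divided by an explicit Marchenko–Pastur functional $\omega(H,\gamma)$. Unequal blocks are also covered. A leave-one-out thresholding test succeeds above the boundary without knowing the blocks. Below it, every test fails for some Gaussian populations. In the bandable setting of Chen, Li and Zhong (2014), the test removes their penalty for estimating the precision matrix.

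## 1. Introduction

Correlation helps to detect a sparse shift, because the noise in one coordinate can be partly predicted from the others. In practice the correlation must be learned from the same small samples. This paper determines how much of the benefit survives.

Let $X_{i1},\dots,X_{in_i}$, $i=1,2$, be two independent IID samples in $\mathbb R^p$ with means $\mu_i$ and covariances $\Sigma_i$. Put
$$n=\frac{n_1n_2}{n_1+n_2},\quad \delta=\mu_1-\mu_2,\quad \Sigma=n\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big),\quad \Omega=\Sigma^{-1}=(\omega_{kl}).$$
We test $H_0:\delta=0$ against alternatives with $p^{1-\beta}$ nonzero coordinates of size $\sqrt{2r\log p/n}$. For white Gaussian noise, detection is possible above, and impossible below, the curve $r=\varrho(\beta)$ of Ingster (1997) and Donoho and Jin (2004):
$$\varrho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

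Hall and Jin (2010) lowered this curve by transforming the data with a known covariance. Cai, Liu and Xia (2014) used an estimated precision matrix in a maximum test. Chen, Li and Zhong (2014; extended in 2019), hereafter CLZ, combined the transformation with multi-level thresholding.

The main result of CLZ (2014), their Theorem 6, assumes sub-Gaussian, geometrically mixing coordinates and covariances with polynomial off-diagonal decay. For unknown $\Omega$ and $p=n^{1/\theta}$, it states that their test succeeds if $r>\varrho_\theta(\beta)/\underline\omega$ and fails if $r<\varrho_\theta(\beta)/\bar\omega$. Here $\underline\omega$ and $\bar\omega$ are the limiting extremes of the $\omega_{kk}$. The curve $\varrho_\theta$, due to Delaigle, Hall and Jin (2011), exceeds $\varrho$ for $\beta<(3-\theta)/4$.

More recently, Qiu (2025) studied higher criticism over a restricted range of levels, which again raises the boundary. Wu, Guo and Zhou (2026) treated a maximum test under finite moments, with optimality for $\beta\ge3/4$. For unstructured covariances, Li et al. (2020) and Robinson and Latimer (2025) optimized shrinkage within Hotelling-type statistics. Wang (2026) bounded the power of tests based on one quadratic form under spiked covariances. These works do not give the sparse boundary over all tests when the dependence can be only partly learned.

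We obtain that boundary under the assumptions listed in the abstract, stated precisely as (C1)–(C4) below. The result improves Theorem 6 of CLZ in three ways.

1. Mixing and off-diagonal decay are not required. For blocks of relative length $\gamma\in[0,\infty]$ and spectrum $H$, the boundary is $\varrho(\beta)/\omega(H,\gamma)$.
2. The lower bound holds for all tests, in the worst case over the given block spectra. It matches the upper bound even for unequal blocks.
3. Under the assumptions of CLZ, $\varrho_\theta$ is replaced by $\varrho$, and $\underline\omega$ by the average of the $\omega_{kk}$.

Section 2 constructs the test, and Section 3 defines the gain $\omega(H,\gamma)$. Section 4 gives the boundary, and Section 5 discusses its limits. Proofs are in the Appendix.

## 2. Thresholding Test with Data Transformation

Fix $K\ge2$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_F$ for the Frobenius norm.

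**(C1):** $n\to\infty$, $K^{-1}\le n_1/n_2\le K$ and $n^{1/K}\le p\le n^K$.

**(C2):** There are constants $C_q$ such that $W=X_{i1}-\mu_i$ satisfies
$$\|W^T\Theta W-\operatorname{tr}(\Theta\Sigma_i)\|_q\le C_q\|\Theta\|_F$$
for $i=1,2$, all $q\ge2$ and all matrices $\Theta$.

**(C3):** The eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.

**(C4):** Under $H_1$, the support $S_\beta$ of $\delta$ is a uniformly random set of size $m=\lfloor p^{1-\beta}\rfloor$, independent of the noise. On it, $\delta_k=\varsigma_k\sqrt{2r\log p/n}$. Here $\beta\in(1/2,1)$ and $r>0$ are fixed, and the signs $\varsigma_k$ are nonrandom and arbitrary.

By Lemma 1, (C2) holds for geometrically mixing, uniformly sub-Gaussian coordinates. It also holds for linear models with independent innovations whose moments of every order are bounded. We take the $C_q$ large enough to admit Gaussian populations.

We consider two models, with different residual degrees of freedom $N$.

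- In *Model E*, $\Sigma_1=\Sigma_2$ and $N=n_1+n_2-2$.
- In *Model U*, the $\Sigma_i$ are any nonnegative definite matrices and $N=\min(n_1,n_2)-1$.

The test has one tuning constant, a large integer $J$.

**Grouping.** Form $L_0=\lfloor\min(n_1,n_2)/J\rfloor$ disjoint groups, each with $g_i=\lfloor n_i/L_0\rfloor$ observations from sample $i$. Put $\bar g=g_1g_2/(g_1+g_2)$. In each group, let $V$ be $\sqrt{\bar g}$ times the difference of the two means.

Let $R$ be a $p\times g$ matrix of residuals from the group. In Model E it contains all $g=g_1+g_2-2$ Helmert contrasts. In Model U, following Scheffé (1943), we add $g=\min(g_1,g_2)-1$ pairs of contrasts, one from each sample, with weights $\sqrt{\bar g/g_i}$. In both models, $V$ and the columns of $R$ are uncorrelated and have the same covariance $\tilde\Sigma$.

Reserve $\ell=\lceil\sqrt{L_0}\rceil$ groups and take one residual column $R_j^*$ from each. The other $L=L_0-\ell$ groups give IID pairs $(V_i,R_i)$. For large $n$,
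$$gL=\{1+O(J^{-1})\}N,\qquad \bar gL=\{1+O(J^{-1})\}n,\qquad \tilde\Sigma=\{1+O(J^{-1})\}\Sigma. \tag{2.1}$$
The last relation is in the semidefinite order, and the implied constants are absolute.

**Transformation.** Let $Z=L^{-1/2}\sum_iV_i$ and $S=(gL)^{-1}\sum_iR_iR_i^T$. Partition $\{1,\dots,p\}$ into blocks by cutting after each index in
$$2^j(v+v'\mathbb Z),\qquad\text{where } j\ge0,\quad 0\le v<v'\le J,\quad 2^jv'\le JN. \tag{2.2}$$
Choose a function $\psi$ from the finite set
$$\mathcal F_J=\Big\{x\mapsto\sum_{j=1}^J\frac{c_j}{x+j}:\ c_j\in2^{-J}\mathbb Z\cap[-J,J]\Big\}.$$
Let $A$ be block diagonal with blocks $\psi(S_B)$, where $S_B$ is the principal submatrix on block $B$. Write $a_k$ for the columns of $A$, and set
$$T_k=a_k^TZ,\qquad \hat\sigma_k^2=\ell^{-1}\sum_j(a_k^TR_j^*)^2,\qquad \hat\lambda_k=2A_{kk}-\hat\sigma_k^2.$$
The quantity $\hat\lambda_k$ is a lower bound for the estimated signal gain $A_{kk}^2/\hat\sigma_k^2$.

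**Thresholding.** Let $d=\lceil\log p\rceil$ and $\chi(y)=(1+e^{-dy})^{-1}$. For $t\in\{1,\dots,d\}$ and $w\in\{1/J,2/J,\dots,J\}$, put
$$f_k^\pm=\chi\{d(\hat\lambda_k-w)\}\,\chi(\pm T_k-t\hat\sigma_k),\qquad \Xi=\sum_k(f_k^++f_k^-),\qquad u=\frac{A(f^+-f^-)}{\sqrt{1+\Xi}}.$$
Let $u^{(i)}$ be $u$ computed after deleting group $i$, that is, after setting $(V_i,R_i)=0$. Define
$$U=L^{-1/2}\sum_{i=1}^LV_i^Tu^{(i)}.$$
The test rejects $H_0$ if $U>p^{1/J}$ for some choice of partition, $\psi$, $w$ and $t$.

The deletion extends the device by which Chen and Qin (2010) centred their quadratic statistic. It lets the same observations estimate both the mean and the transformation. No tail approximation is needed for centring.

**Theorem 1.** Assume (C1)–(C3) and fix a large $J$. Under $H_0$, every statistic $U$ satisfies $EU=0$ and $EU^2\le p^{o(1)}$, and the type I error tends to zero.

## 3. The Gain from an Unknown Covariance

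Let $H$ be a distribution on a fixed compact interval in $(0,\infty)$, and let $0\le\gamma<\infty$. For $t>0$, let $\tau=\tau(t)\in(0,1]$ be the unique solution of
$$\tau+\gamma\int\frac{\tau y}{t+\tau y}\,dH(y)=1,\qquad\text{and put}\quad m_j(t)=\int\frac{y^j}{t+\tau y}\,dH(y). \tag{3.1}$$
Define a distribution $F$ and a function $\varphi$ by
$$\int\frac{dF(x)}{x+t}=m_0(t),\qquad \int\frac{\varphi(x)\,dF(x)}{x+t}=m_1(t). \tag{3.2}$$
Thus $F$ is the Marchenko–Pastur law and $\varphi$ is the shrinkage function of Ledoit and Péché (2011). Their existence also follows from Lemma 3. The law $F$ has compact support, and for $\gamma>0$ it has a density on $(0,\infty)$ (Silverstein and Choi, 1995). Define
$$\omega(H,\gamma)=\int\frac{dF}{\varphi},\qquad \omega(H,\infty)=\Big(\int y\,dH\Big)^{-1}.$$
In particular $\omega(H,0)=\int y^{-1}dH$, which corresponds to the average diagonal entry of the precision matrix.

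**Theorem 2.** The function $\omega$ is jointly continuous in $H$, under weak convergence, and in $\gamma\in[0,\infty]$. If $H$ is not a point mass and $0<\gamma<\infty$, then
$$\omega(H,\infty)<\omega(H,\gamma)<\omega(H,0).$$

For example, let $H$ be the law of $1/(2Y)$, where $Y$ has the standard Marchenko–Pastur law of ratio $1/2$. The equation for that law gives $m_0(1+tm_1)=2m_1$. Together with (3.1), this yields $\varphi(x)=(\gamma+x)/(1+\gamma)$ and
$$\omega(H,\gamma)=(1+\gamma)m_0(\gamma)=\frac{2+2\gamma}{1+2\gamma}.$$
The gain falls from $2$ to $1$ as the blocks grow.

## 4. Detection Boundary

For $x>0$, define
$$h(x)=\min_{0\le z\le\beta}\Big\{2\beta-z+\frac{(z-x)_+^2}{4x}\Big\}=\begin{cases}2\beta-2x,&x\le\beta/3,\\(\beta+x)^2/(4x),&\beta/3<x\le\beta,\\ \beta,&x>\beta.\end{cases}$$
This is the Hellinger exponent of a sparse normal mixture; see Cai and Wu (2014). It is nonincreasing and 2-Lipschitz, and $1-h(x)$ has the sign of $x-\varrho(\beta)$.

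Let $\mathcal P$ be any partition of $\{1,\dots,p\}$ into intervals, and let $H_B$ be the spectral distribution of $\Sigma_B$. Put
$$\omega_B=\omega(H_B,|B|/N),\qquad \mathcal I=\sum_{B\in\mathcal P}|B|\,p^{-h(r\omega_B)}.$$
The entries of $\Sigma$ outside the blocks are restricted only by (C3).

**Theorem 3.** Assume (C1)–(C4), in Model E or Model U, and fix $c>0$.

(a) There is $J_0=J_0(K,r,c)$ such that the following holds for each fixed $J\ge J_0$. The sum of the type I and type II errors of the test in Section 2 tends to zero, uniformly over populations for which $\mathcal I\ge p^c$ for some $\mathcal P$.

(b) Suppose $\mathcal P$ and $(H_B)$ satisfy $\mathcal I\le p^{-c}$. For every test, the largest sum of errors over Gaussian populations with block diagonal $\Sigma$ and these block spectra is at least $1-o(1)$. This holds even if $\mathcal P$, $(H_B)$, $\beta$ and $r$ are known.

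**Corollary 1.** Assume (C1)–(C4). Suppose $|B|/N\to\gamma\in[0,\infty]$ and $H_B\to H$ weakly, both uniformly over $B\in\mathcal P$. Then the minimax detection boundary over populations with these block spectra is
$$r=\varrho(\beta)/\omega(H,\gamma).$$

A single block gives the boundary for an unstructured covariance with a given spectrum. For nondegenerate $H$, Theorem 2 shows that the full gain is available exactly when $\gamma=0$. The gain from dependence vanishes exactly when $\gamma=\infty$.

**Corollary 2.** Assume (C1)–(C4) and $|\Sigma_{kl}|\le C(1+|k-l|)^{-1-\alpha}$ for some $\alpha>0$. If
$$r\cdot\liminf p^{-1}\operatorname{tr}\Omega>\varrho(\beta),$$
then the sum of errors of the test tends to zero for all large fixed $J$.

Corollary 2 covers the setting of Theorem 6(b) of CLZ, with comparable sample sizes and their sub-Gaussian bound read uniformly over coordinates. Its region of success contains theirs, since $\varrho\le\varrho_\theta$ and $\liminf p^{-1}\operatorname{tr}\Omega\ge\underline\omega$.

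## 5. Discussion

Under (C1)–(C4), the cost of not knowing the covariance does not depend on the exponent linking $p$ and $n$. It depends on the block spectra and on the block lengths relative to $N$.

The lower bound is a worst-case statement. A particular non-Gaussian law, or extra structure within blocks, may permit a lower boundary. In Model U, the least favourable pair used in the proof gives the larger sample zero covariance.

The test is designed to establish attainability. The set $\mathcal F_J$ is large, and we provide neither a limiting null law nor a numerical study. The critical case $\mathcal I=p^{o(1)}$ and adversarial signal locations are not treated.

## Appendix: Technical Details

Constants may depend on $J$, $K$, $(C_q)$, $r$ and $\beta$. We write $X=O_*(y)$ if $\|X\|_q\le C'_qy$ for every $q$, uniformly in all indices. An event is *negligible* if its probability is $O(p^{-D})$ for every $D$.

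For each $\epsilon>0$, a bound $O_*(y)$ gives $|X|\le p^\epsilon y$ off a negligible event, simultaneously for polynomially many variables. For variables with polynomially bounded second moments, negligible events contribute $O(p^{-D})$ to expectations.

A prime denotes deletion of group 1, and a double prime deletion of groups 1 and 2. The operator $E_1$ integrates over group 1. A superscript $0$ means that each $V_i$ is replaced by $\xi_i=V_i-EV_i$, with the support held fixed. Put
$$\sigma_k^2=E\,a_k^T\tilde\Sigma a_k,\qquad\lambda_k=2EA_{kk}-\sigma_k^2.$$
Lemmas 2–5 remain valid, with the same proofs, if one group has been deleted beforehand. We repeatedly use
$$\chi(y+z)\le e^{d|z|}\chi(y),\qquad|\chi'|\le d\chi,\qquad|\chi''|\le d^2\chi.$$

### A.1. Lemmas

**Lemma 1.** Let $W$ be centred and geometrically $\alpha$-mixing, with coordinate moments of every order bounded uniformly. Then $W$ satisfies the bound in (C2). So does $\Gamma W$ if $\|\Gamma\|\le C$.

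*Proof.* Apply Davydov's covariance inequality at the largest gap between indices. It shows that joint cumulants of each fixed order decay geometrically in the range of their indices.

For $q\ge2$, the $q$th cumulant of $W^T\Theta W$ is a sum over partitions of $2q$ indices that have no singleton and connect the $q$ pairs. Fix a partition and the offsets of the indices within each class. What remains is a sum of products of $q$ entries of $\Theta$, with one free index per class. Each free index occurs in at least two factors, so repeated Cauchy–Schwarz bounds the absolute sum by $\|\Theta\|_F^q$.

The cumulant bounds are summable over the offsets. The moment–cumulant formula now gives the first claim. For the second, replace $\Theta$ by $\Gamma^T\Theta\Gamma$. ∎

**Lemma 2.** Let $x,y$ have bounded norm, be supported on one block of (2.2), and not depend on group 1. Conditionally on the other groups,
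$$\|(A-A')x\|=O_*(L^{-1/2}),\quad \xi_1^T(A-A')x=O_*(L^{-1/2}),\quad y^T(A-A')x=O_*(L^{-1}).$$
Under either hypothesis, deleting a group changes $T_k$, $\hat\sigma_k$ and $\hat\lambda_k$ by $O_*(dL^{-1/2})$. Moreover, each of
$$A_{kk}-EA_{kk},\quad a_k^T\tilde\Sigma a_k-\sigma_k^2,\quad \hat\sigma_k-\sigma_k,\quad \hat\lambda_k-\lambda_k$$
is $O_*(L^{-1/8})$.

*Proof.* Taking $\Theta=xx^T$ in (C2) bounds linear forms. Conditioning then bounds bilinear forms in independent observations. Hence the stacked vector $(\xi_1,R_1)$ also satisfies the bound in (C2).

Restrict everything to a block $B$, and put $Y_i=R_i/\sqrt{gL}$. Then $\|Y_1\|^2=O_*(|B|/L)$. The columns of $(\xi_1,R_1)$ are uncorrelated and $|B|\le CL$. So, for $\Theta$ of bounded operator norm and free of group 1,
$$x^TY_1=O_*(L^{-1/2}),\quad \xi_1^T\Theta Y_1=O_*(1),\quad Y_1^T\Theta Y_1=\frac{\operatorname{tr}(\Theta\tilde\Sigma_B)}{gL}I+O_*(L^{-1/2}). \tag{A.1}$$
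For $G=(S_B+tI)^{-1}$, Woodbury's identity reads
$$G=G'-G'Y_1(I+Y_1^TG'Y_1)^{-1}Y_1^TG', \tag{A.2}$$
and the middle inverse has norm at most one. This proves the first three bounds.

Next,
$$T_k-T_k'=L^{-1/2}a_k^TV_1+(a_k-a_k')^TZ', \tag{A.3}$$
where $\|Z'\|=O_*(d\sqrt L)$ and $\|EV_1\|\le Cd$ on the block. Also $\hat\sigma_k$ is a seminorm of $a_k$ computed from independent data. These facts give the deletion bounds.

Deleting a group changes $A_{kk}$ and $a_k^T\tilde\Sigma a_k$ by $O_*(L^{-1})$. By Burkholder's inequality, they lie within $O_*(L^{-1/2})$ of their means. Finally, Rosenthal's inequality gives $\hat\sigma_k^2-a_k^T\tilde\Sigma a_k=O_*(\ell^{-1/2})$. ∎

**Lemma 3.** Let $b=|B|$. Suppose $b/(gL)\to\gamma<\infty$ and the spectral distribution of $\tilde\Sigma_B$ tends to $H$. Then
$$b^{-1}E\operatorname{tr}\{\tilde\Sigma_B^{\,j}(S_B+tI)^{-1}\}\to m_j(t),\qquad j=-1,0,1,$$
and
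$$b^{-1}\sum_{k\in B}\lambda_k\to\Lambda_\psi(H,\gamma):=\int(2\psi-\psi^2\varphi)\,dF.$$
Each $\Lambda_\psi$ is continuous, and $\max_{\psi\in\mathcal F_J}\Lambda_\psi\uparrow\omega$ as $J\to\infty$.

*Proof.* This is the usual resolvent argument. Put $\tau_L=\{1+E\operatorname{tr}(G\tilde\Sigma_B)/(gL)\}^{-1}$. The trace has bounded differences, so (A.1) gives
$$(I+Y_1^TG'Y_1)^{-1}=\tau_LI+O_*(L^{-1/2}). \tag{A.4}$$
We have $GY_1=G'Y_1(I+Y_1^TG'Y_1)^{-1}$. For bounded nonrandom $\Theta$, it follows that
$$E\operatorname{tr}(\Theta GS_B)=L\,E\operatorname{tr}(Y_1^T\Theta GY_1)=\tau_LE\operatorname{tr}(\Theta G\tilde\Sigma_B)+O(bL^{-1/2}).$$
Use $GS_B=I-tG$ and take $\Theta=(tI+\tau_L\tilde\Sigma_B)^{-1}\tilde\Sigma_B^{\,j}$. This gives $E\operatorname{tr}(\tilde\Sigma_B^{\,j}G)=\operatorname{tr}\Theta+o(b)$. The case $j=1$ shows that every limit of $\tau_L$ solves (3.1), which proves the first claim.

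Let $(s_i,v_i)$ be the eigenpairs of $S_B$. Consider the two measures that put masses $1/b$ and $v_i^T\tilde\Sigma_Bv_i/b$ at $s_i$. Their expectations are tight and have convergent Stieltjes transforms. Each is bounded by a constant multiple of the other. They therefore converge to $F$ and $\varphi F$, with $\varphi$ bounded above and below. This proves the second claim.

Continuity of $\Lambda_\psi$ follows from that of $m_0$ and $m_1$. Finally,
$$\omega-\Lambda_\psi=\int(\psi-1/\varphi)^2\varphi\,dF.$$
The functions $(x+j)^{-1}$, $j\in\mathbb N$, span a dense subspace of $C[0,C_0]$ for any $C_0$. Indeed, a signed measure annihilating them has a Stieltjes transform that is analytic at infinity and has zeros accumulating there. ∎

The next lemma uses Stein's identity to obtain moderate deviations, as in Chen, Fang and Shao (2013).

**Lemma 4.** Uniformly over $k$ with $\sigma_k$ bounded below and over $0\le t\le C\sqrt{\log p}$,
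$$E\chi(\pm T_k^0-t\sigma_k)=e^{-t^2/2}p^{o(1)}.$$

*Proof.* Replacing $\psi$ by $-\psi$ handles the minus sign. Work within the block of $k$, and drop $k$ and the superscript $0$.

*Step 1: a Stein identity.* Let $0<f\le p^C$ satisfy $|\dot f|\le df$ and $|\ddot f|\le d^2f$, where dots denote derivatives. We claim that
$$|E\,Tf(T)-\sigma^2E\dot f(T)|\le C\,Ef(T)+p^{-1}. \tag{A.5}$$
Off a negligible event, $f(T)$, $f(T')$ and $f(T'')$ agree within a factor of two. The corresponding values of $\dot f$ differ by at most $p^\epsilon L^{-1/2}f(T)$.

By exchangeability, $E\,Tf(T)=\sqrt L\,E\{a^T\xi_1f(T)\}$. Lemma 2 gives $\sqrt L\,E_1|(a-a')^T\xi_1|\le C$, so we may replace $a$ by $a'$ in this expectation.

Now expand $f$ about $T'$. The constant term has mean zero, and the quadratic remainder contributes $o(1)Ef(T)$. By (A.3), the linear term equals
$$E\{\dot f(T')(a'^T\xi_1)(a^T\xi_1)\}+\tfrac{L-1}{L}E\{\dot f(T')\,y^T\xi_2\},\qquad y=L\,E_1\{(a'^T\xi_1)(a-a')\}.$$
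By Lemma 2, the first summand is $\sigma^2E\dot f(T)+o(1)Ef(T)$. For the second, Step 2 shows that
$$y^T\xi_2=y_0^T\xi_2+O_*(L^{-1/2}), \tag{A.6}$$
where $y_0$ is bounded and free of groups 1 and 2. Since $E\{\dot f(T'')y_0^T\xi_2\}=0$, the second summand is $o(1)Ef(T)$. This gives (A.5).

*Step 2: proof of (A.6).* By (A.2), $y$ is a fixed linear combination of vectors $G'v$, where
$$v=L\,E_1\{(a'^T\xi_1)\,Y_1(I+Y_1^TG'Y_1)^{-1}Y_1^TG'e_k\}.$$
By duality, $\|E_1(Y_1\zeta)\|\le CL^{-1/2}(E_1\|\zeta\|^2)^{1/2}$ for any random $\zeta\in\mathbb R^g$.

The matrix $G'-G''$ has bounded rank and norm, so $Y_1^T(G'-G'')Y_1=O_*(L^{-1})$. Replacing $G'$ by $G''$ inside the inverse thus changes $v$ by $O(L^{-1})$. Hence
$$v=\mathcal B(a',G'e_k)+O(L^{-1}),$$
where $\mathcal B$ is a bounded bilinear map free of group 2.

Call a vector *small* if it is a sum of boundedly many terms $\Theta Y_2\zeta$, plus a vector of norm $O_*(L^{-1})$. Here $\Theta$ is bounded and free of group 2, and $\zeta=O_*(L^{-1/2})$.

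By (A.2), $a'-a''$ and $(G'-G'')e_k$ are small. By bilinearity, so is $v-v_0$, where $v_0=\mathcal B(a'',G''e_k)$. Then $Y_2^TG''v=O_*(L^{-1/2})$, and (A.2) shows that $G'v-G''v_0$ is small.

By (A.1) and $\|\xi_2\|=O_*(\sqrt L)$, a small vector has inner product $O_*(L^{-1/2})$ with $\xi_2$. This proves (A.6).

*Step 3: tails.* Let $t_0=C_2\sqrt{\log p}$. Set $\phi(y)=y$ for $y\le t_0$ and $\phi(y)=t_0+\tanh(y-t_0)$ otherwise. Put $\mathcal M(z)=Ee^{z\phi(T)}$.

Since $\phi(y)\le y$ and $\dot\phi\le1$, (A.5) gives
$$\dot{\mathcal M}(z)\le(\sigma^2z+C)\mathcal M(z)+p^{-1}\qquad\text{for }0\le z=O(\sqrt{\log p}).$$
Integration and Markov's inequality yield $P(T>t_0)\le p^{-C_2^2/(2\sigma^2)+o(1)}$.

Given $C_1$, choose $C_2$ large. By Cauchy–Schwarz, $\{T>t_0\}$ then contributes at most $p^{-1}$ to each term above when $z\le C_1\sqrt{\log p}$. On this range we therefore also have
$$\dot{\mathcal M}(z)\ge(\sigma^2z-C)\mathcal M(z)-Cp^{-1}.$$
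Thus $\log\mathcal M(z)=\sigma^2z^2/2+o(\log p)$.

The theorem of Plachky and Steinebach (1975) states the following. Suppose $s_n\to\infty$ and $s_n^{-1}\log Ee^{zW_n}\to\kappa(z)$ on $(0,C_1)$, with $\kappa$ differentiable and strictly convex. Then
$$s_n^{-1}\log P\{W_n>s_n\dot\kappa(z)\}\to\kappa(z)-z\dot\kappa(z).$$
Apply it along subsequences with $s_n=\log p$ and $W_n=\sqrt{\log p}\,\phi(T)$. Together with monotonicity in $t$, this gives $P(T>t\sigma)=e^{-t^2/2}p^{o(1)}$ uniformly.

The lemma follows because $\frac12I(y>0)\le\chi(y)\le I(y>-d^{1/4})+e^{-d^{5/4}}$. ∎

**Lemma 5.** Let $Q=\sum_kw_k\chi(\varsigma_kT_k^0-t_k)$, with nonrandom $t_k$ and $w_k\in[0,1]$. If $EQ\ge p^c$ for some $c>0$, then $Q/EQ\to1$ in probability.

*Proof.* Off a negligible event, $Q'\le2Q$ and
$$\Big|Q-Q'-\sum_k\kappa_k(T_k^0-T_k^{0\prime})\Big|\le p^\epsilon Q'/L.$$
The Taylor coefficients $\kappa_k$ are free of group 1. They satisfy $\sum|\kappa_k|\le dQ'$ and $\|\kappa\|^2\le d^2Q'$.

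By (A.2)–(A.4), the sum over $k$ equals $L^{-1/2}\kappa^TA'\xi_1$ plus a quadratic form in $R_1$, up to another error $p^\epsilon Q'/L$. The matrix of this form is block diagonal. Its squared Frobenius norm is at most
$$CL^{-2}\sum_B\|\kappa_B\|^2\|Z_B^{0\prime}\|^2\le p^\epsilon Q'/L.$$
Condition (C2) and the Efron–Stein inequality give
$$\operatorname{Var}Q\le Cp^{2\epsilon}(1+EQ+L^{-1}EQ^2).$$
Take $\epsilon$ small and use (C1). ∎

The next lemma identifies $\omega$ with a Fisher information. The equivariance of posterior means used in it is standard (Bun, Bouchaud and Potters, 2017). Pourkamali, Barbier and Macris (2023) treat related questions for additive matrix noise.

**Lemma 6.** Let $\Sigma^0$ be a $b\times b$ matrix satisfying (C3), with spectral distribution $H^0$. Let $\Sigma=O\Sigma^0O^T$ with $O$ Haar distributed. Given $\Sigma$, let $X$ have $M$ independent $N(0,\Sigma)$ columns. Put
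$$S=XX^T/M,\qquad\hat\Omega=E(\Sigma^{-1}\mid X),\qquad\Gamma=b^{-1}\operatorname{tr}(\hat\Omega^2S).$$
Then $\omega$ is continuous. For each $\eta>0$ there is $c'>0$ such that, for all large $M$ and all $b$ and $\Sigma^0$,
$$P\{|\Gamma-\omega(H^0,b/M)|>\eta\}\le e^{-c'M}.$$

*Proof.* Say that a sequence converges *exponentially* if each fixed deviation has probability at most $e^{-c'M}$, for some $c'>0$ and large $M$. For bounded variables, Markov's inequality shows that this property passes to conditional expectations. We first prove that $\Gamma\to\omega(H,\gamma)$ exponentially whenever $H^0\to H$ and $b/M\to\gamma$.

The matrix $-M\hat\Omega/2$ is the gradient of the convex, orthogonally invariant function
$$S\mapsto\log E_O\exp\{-M\operatorname{tr}(\Sigma^{-1}S)/2\}.$$
Invariance gives $\hat\Omega=\rho_M(S)$ for a data-dependent scalar function $\rho_M$ with values in $[K^{-1},K]$. Apply monotonicity of the gradient to $S$ and to the matrix obtained by swapping two of its eigenvalues. This shows that $\rho_M$ can be taken nonincreasing.

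*Case $0<\gamma<\infty$.* With exponentially high probability, $\|S\|\le C_0$. Write $k_t(x)=(x+t)^{-1}$. Lemma 3 with $g=1$, the bounded differences inequality and conditioning give the exponential limits
$$b^{-1}\operatorname{tr}k_t(S)\to m_0(t),\qquad b^{-1}\operatorname{tr}\{\hat\Omega Sk_t(S)\}\to\tau(t)m_0(t). \tag{A.7}$$

Consider any subsequence of realizations along which $\|S\|\le C_0$ and (A.7) holds for all rational $t$. By Helly's theorem, $\rho_M\to\rho$ along a further subsequence. The measure $x\,dF(x)$ has no atoms, so
$$\Gamma\to\int x\rho^2dF,\qquad \int x\rho k_t\,dF=\tau(t)m_0(t).$$
By (3.1), $1-tm_0=\tau m_1=(1-\tau)/\gamma$. Partial fractions then give
$$\int xk_sk_t\,dF=\frac{\tau(t)-\tau(s)}{\gamma(t-s)}=\tau(s)\tau(t)\int k_sk_t\,\varphi\,dF.$$
Hence $k_t\mapsto\tau(t)k_t$ extends to a unitary map from $L^2(x\,dF)$ onto $L^2(\varphi\,dF)$.

The image of $\rho$ has the same inner product as $1/\varphi$ with every $\tau(t)k_t$, so it equals $1/\varphi$. Therefore
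$$\int x\rho^2dF=\int\varphi^{-1}dF=\omega(H,\gamma).$$
By a diagonal argument, for each $\eta$, finitely many of the approximations (A.7) together with $\|S\|\le C_0$ force $|\Gamma-\omega|\le\eta$ for large $M$. This proves exponential convergence.

*Case $\gamma=0$.* A net argument and Bernstein's inequality give $\|S-\Sigma\|\to0$ exponentially. With $f(x)=1/\max\{x,1/(2K)\}$, we get $\|\Sigma^{-1}-f(S)\|\to0$. Hence $\|\hat\Omega-f(S)\|\to0$ and $\Gamma\to\int y^{-1}dH$.

*Case $\gamma=\infty$.* Put $\bar y=\int y\,dH$. The same net argument gives $b^{-1}X^TX\to\bar yI$ and $b^{-1}X^T\Sigma^{-1}X\to I$, exponentially in operator norm. Let $\Pi$ project onto the range of $X$. Then $\|\Pi\Sigma^{-1}\Pi-\Pi/\bar y\|\to0$, and the same holds with $\hat\Omega$ in place of $\Sigma^{-1}$. Since $\hat\Omega$ commutes with $\Pi$, we get $\Gamma\to1/\bar y$.

*Continuity and uniformity.* Let $(H_i,\gamma_i)\to(H,\gamma)$. Choose finite problems with $M\ge i$ whose parameters are within $1/i$ of $(H_i,\gamma_i)$ and whose median of $\Gamma$ is within $1/i$ of $\omega(H_i,\gamma_i)$. These medians tend to $\omega(H,\gamma)$, which proves continuity.

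If the uniform bound failed, compactness would give a convergent sequence of parameters that contradicts exponential convergence. ∎

**Lemma 7.** (a) If $(G_k)$ is Gaussian with correlation matrix $\mathcal R$, then
$$\operatorname{Var}\sum_kf_k(G_k)\le\|\mathcal R\|\sum_k\operatorname{Var}f_k(G_k).$$

(b) Let $(v_k)$ be a Haar orthonormal basis of $\mathbb R^b$, $b\ge3$. If $f$ has mean zero on the unit sphere, then $E\{\sum_kf(v_k)\}^2\le2b\,Ef(v_1)^2$.

*Proof.* For (a), expand in Hermite polynomials. By Schur's inequality, every Hadamard power of $\mathcal R$ has norm at most $\|\mathcal R\|$.

For (b), averaging over the equator annihilates odd spherical harmonics. It multiplies those of degree $2j$ by $(-1)^j\prod_{i=1}^j(2i-1)/(b+2i-3)$; see Klartag and Regev (2011). Hence $|Ef(v_1)f(v_2)|\le Ef(v_1)^2/(b-1)$. ∎

### A.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\mathcal U=L^{-1/2}\sum_i\xi_i^Tu^{(i)}$. It has mean zero and equals $U$ under $H_0$. We bound it under either hypothesis, given the support.

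Integrating over groups 1 and 2 shows that
$$E(\xi_1^Tu^{(1)}\,\xi_2^Tu^{(2)})=E\{\xi_1^T(u^{(1)}-u'')\,\xi_2^T(u^{(2)}-u'')\}.$$
Hence
$$E\,\mathcal U^2\le\|\tilde\Sigma\|\,\{E\|u'\|^2+L\,E\|u'-u''\|^2\}.$$
Stability bounds of this kind are familiar in cross-validation (Bayle et al., 2020).

Write $u=Ay$, where $\|y\|\le1$. By Lemma 2, off a negligible event, deletion multiplies every $f_k^\pm$ by $1+O(p^\epsilon L^{-1/2})$. Thus $\|y'-y''\|\le Cp^\epsilon L^{-1/2}$. Applying Lemma 2 block by block also gives $E\|(A'-A'')y''\|^2\le C/L$. Therefore
$$E\,\mathcal U^2\le p^{o(1)}. \tag{A.8}$$
The test uses $O(d^2)$ statistics, so Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 2.* Continuity is part of Lemma 6.

Expanding (3.2) as $t\to\infty$ gives
$$\int x\,dF=\int\varphi\,dF=\int y\,dH,\qquad\int x\varphi\,dF=\int y^2dH.$$
So $\varphi$ is not constant when $H$ is nondegenerate. Jensen's inequality gives the first strict inequality.

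For the second, take Gaussian data in one block and $A=\psi(S)$. By Lemma 3,
$$b^{-1}E\operatorname{tr}\{(A-\Omega)\Sigma(A-\Omega)\}\to\omega(H,0)-\Lambda_\psi(H,\gamma).$$
Since $A$ commutes with $S$,
$$\|\Omega S-S\Omega\|_F^2\le4K\|S\|^2\operatorname{tr}\{(A-\Omega)\Sigma(A-\Omega)\}.$$
Computing in the eigenbasis of $\Sigma$ gives
$$b^{-1}E\|\Omega S-S\Omega\|_F^2\to\gamma\iint\frac{(x-y)^2}{xy}\,dH(x)\,dH(y)>0.$$
Also $\|S\|\le C_0$ outside an exponentially small event. Hence $\omega(H,0)-\Lambda_\psi$ has a positive lower bound that is free of $\psi$. Take the supremum over $\psi$. ∎

### A.3. Proof of Theorem 3(a)

In this subsection, $A$, $u$ and the related quantities are computed with group 1 deleted. Put $\eta=\min\{c/(30r),1/(10K)\}$.

*Step 1: choice of transformation.* Let $\lambda_k^*$ be the maximum of $\lambda_k$ over the partitions (2.2) and over $\psi\in\mathcal F_J$. Then $0\le\lambda_k^*\le(\tilde\Sigma^{-1})_{kk}\le2K$. We claim that, for $J\ge J_0$ and large $n$,
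$$|B|^{-1}\sum_{k\in B}\lambda_k^*\ge\omega_B-\eta\qquad\text{for every interval }B. \tag{A.9}$$

By uniform continuity, choose $\gamma_0$ such that $\omega(H,\gamma)\le\omega(H,\infty)+\eta/2$ for all $\gamma\ge\gamma_0$. By Lemma 3 and Dini's theorem, $\max_{\mathcal F_J}\Lambda_\psi\to\omega$ uniformly for $\gamma\le2\gamma_0$.

Suppose $|B|\le\gamma_0N$. Take the least $j\ge0$ with $|B|\le2^jJ$, and round the ends of $B$ inward to multiples of $2^j$. The result is a block of (2.2) that contains at least a fraction $1-4/J$ of $B$. Eigenvalue interlacing, (2.1), Theorem 2 and Lemma 3 give (A.9) with $\eta/2$ in place of $\eta$.

In particular, singletons give $\lambda_k^*\ge1/\Sigma_{kk}-\eta/2$. Jensen's inequality then proves (A.9) for $|B|>\gamma_0N$.

By (A.9), at least a fraction $\eta/(2K)$ of each $B\in\mathcal P$ has $\lambda_k^*\ge\omega_B-2\eta$. Round these values down to the grid of $w$. There are $O(d)$ choices of partition, $\psi$ and $w$, and $h$ is 2-Lipschitz. So one choice satisfies $w\ge1/K-3\eta$ and
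$$\#\{k:\lambda_k\ge w\}\,p^{-h(x)}\ge\mathcal I\,p^{-10r\eta-o(1)}\ge2p^{c/2},\qquad x=r(w-2\eta).$$

Fix that choice, and put
$$w_k=\chi\{d(\lambda_k-w)\},\qquad\mathcal K=\{k:\lambda_k\ge w-\eta\},\qquad I=\sum_{k\in\mathcal K}w_k.$$
Then $Ip^{-h(x)}\ge p^{c/2}$, and $w_k\le e^{-\eta d^2}$ off $\mathcal K$. On $\mathcal K$ we have $EA_{kk}\ge(w-\eta)/2$, so $\sigma_k$ is bounded below. Also $EA_{kk}\ge\sigma_k\sqrt{w-\eta}$ there.

*Step 2: choice of threshold.* Let $s$ equal $4x$, $(\beta+x)^2/(4x)$ or $x$ in the three ranges that define $h$. Put $s_1=(\sqrt s-\sqrt x)^2$. Direct substitution gives
$$\beta+s_1\le h(x),\qquad2\beta+2s_1-s\le h(x),\qquad s-s_1\ge x.$$
Thus $\mathcal D_0=Ip^{-\beta-s_1}$ satisfies
$$\mathcal D_0\ge p^{c/2},\qquad \mathcal D_0^2\ge p^{c/2}Ip^{-s}. \tag{A.10}$$
Take $t=\lceil\sqrt{2s\log p}\rceil$. Lemmas 2 and 4 give $E\Xi^0\le1+Ip^{-s+o(1)}$.

*Step 3: a pathwise inequality.* Let $\nu=(L-1)L^{-1/2}EV_1$, given the support, and let $\Delta=A\nu$. Then $T_k=T_k^0+\Delta_k$. Since $\chi$ is increasing,
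$$\mathcal D:=\Delta^T(f^+-f^--f^{0+}+f^{0-})=\sum_k|\Delta_k|\,\big(|f_k^+-f_k^{0+}|+|f_k^--f_k^{0-}|\big).$$
Splitting the coordinates according to whether $|\Delta_k|\le1/d$ gives
$$\Xi\le3\Xi^0+d\mathcal D,\qquad\Xi^0\le3\Xi+d\mathcal D.$$
Put $\varepsilon=|\nu^TA(f^{0+}-f^{0-})|/\sqrt{\Xi^0}$. Cauchy–Schwarz and averaging over the support give $E\varepsilon^2\le Cdm^2/p$.

Since $\varepsilon\sqrt{\Xi^0}\le2\varepsilon\sqrt\Xi+\mathcal D/2+d\varepsilon^2$, we obtain
$$\nu^Tu\ge\frac{\mathcal D}{2\sqrt{1+3\Xi^0+d\mathcal D}}-2\varepsilon-d\varepsilon^2. \tag{A.11}$$
The last two terms have mean $o(1)$, because $\beta>1/2$.

*Step 4: a lower bound for $\mathcal D$.* For $k\in\mathcal K$, put
$$y_k=w_k\,\chi\{\varsigma_kT_k^0-(t-\sqrt{2x\log p})\sigma_k\}.$$
By Lemmas 4 and 5, $Q=\sum_{\mathcal K}y_k=Ip^{-s_1+o(1)}$ with probability tending to one.

Condition on the noise. The sum of the $y_k$ over $S_\beta\cap\mathcal K$ has mean $mQ/p=\mathcal D_0p^{o(1)}$, and its variance is at most its mean.

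Call $k\in S_\beta$ *isolated* if $\sum_{l\in S_\beta\setminus\{k\}}|A_{kl}|\le1/d$. Each row of $A$ has absolute sum at most $C\sqrt p$. So, given $k\in S_\beta$, isolation fails with probability at most $Cdm/\sqrt p=o(1)$. With probability tending to one, the $y_k$ at isolated signals therefore sum to at least $mQ/(2p)$.

At an isolated $k\in\mathcal K$, Lemma 2 and (2.1) give $\varsigma_k\Delta_k\ge\sigma_k\sqrt{2x\log p}\ge1$, provided $J_0$ is large. Hence $f_k^{\varsigma_k}\ge y_k/2$.

On the other hand, $\sum_{k\in S_\beta}(f_k^{0+}+f_k^{0-})$ has mean at most $1+\mathcal D_0p^{-x+o(1)}$. Thus $\mathcal D\ge\mathcal D_0p^{-o(1)}$ with probability tending to one.

*Step 5: conclusion.* The first term of (A.11) is nonnegative. By (A.10), it exceeds $p^{c/4-o(1)}$ with probability tending to one. The same holds whichever group is deleted. By Markov's inequality, with probability tending to one it holds for at least half of the $L$ deletions. Finally,
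$$U=\mathcal U+(L-1)^{-1}\sum_i\nu^Tu^{(i)}.$$
By (A.8) and (A.11), $P(U>p^{c/5})\to1$. Take $J_0>5/c$ and apply Theorem 1. The argument applies to every sequence of admissible populations, which gives uniformity. ∎

### A.4. Proof of Theorem 3(b)

*Step 1: reduction and prior.* Changing the signs of coordinates preserves the class, so assume $\varsigma_k=1$. In Model E, take $n_1\mu_1+n_2\mu_2=0$. In Model U, let the larger sample be identically zero.

The data are then equivalent to a matrix $X$ with $M\in\{N+1,N+2\}$ independent Gaussian columns of covariance $\Sigma$. The first column $Z$ has mean $\sqrt n\,\delta$, and the others are centred.

Take $\Sigma$ block diagonal with the prescribed spectra.

- For a *large* block, $|B|>\sqrt N$, draw the eigenvectors from Haar measure, independently across blocks.
- For a *small* block, choose a fixed rotation that makes the diagonal of $\Sigma_B^{-1}$ constant, as the Schur–Horn theorem allows. The constant is $\omega(H_B,0)=\omega_B+o(1)$.

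Let $\mathbb P_\nu$ be the marginal law of $X$ when $EZ=\nu$. Expectations below are under $\mathbb P_0$. Put $a=\sqrt{2r\log p}$ and $\mathcal L(v)=d\mathbb P_{av}/d\mathbb P_0$.

Drawing the signal locations with replacement changes the alternative by at most $m^2/p$ in total variation. The resulting law is $\mathbb P_0$ convolved $m$ times with one random shift. Convolution contracts total variation, so by the triangle inequality it suffices to prove
$$p^{-\beta}E\Big|\sum_k\{\mathcal L(e_k)-1\}\Big|\to0. \tag{A.12}$$

*Step 2: the score.* Fix $\eta>0$ and a block $B$ of size $b$. Put $w=\omega_B+\eta$ and $x=rw$. For $k\in B$, the score for a shift along $e_k$ is $\zeta=(\hat\Omega_BZ_B)_k$, where $\hat\Omega_B=E(\Sigma_B^{-1}\mid X_B)$. It satisfies $E\zeta^2\le K$. For a small block, it is normal with variance at most $w$.

For a large block, right orthogonal invariance shows that $\|\hat\Omega_BZ_B\|$ has the law of $\|\hat\Omega_BX_Bv\|$, with $v$ an independent uniform unit vector in $\mathbb R^M$. Given $X_B$, this variable has mean square $b\Gamma$. Off a negligible event, it is $C(\sqrt b+\sqrt M)$-Lipschitz in $v$.

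Lemma 6 and concentration on the sphere now show that $\mathcal G=\{\|\hat\Omega_BZ_B\|^2\le bw\}$ has negligible complement. The vector $\hat\Omega_BZ_B$ is rotation invariant, so $E\exp(z\zeta I_{\mathcal G})\le e^{wz^2/2}$.

Fix $D\ge1+K/(4r)$. For both kinds of block, Jensen's inequality gives, for every event $\mathcal A$ of probability $\pi$,
$$E(\zeta I_{\mathcal A})\le\pi\sqrt{2w\log(1/\pi)}+p^{-D-1}. \tag{A.13}$$

*Step 3: tails of the likelihood ratio.* For $0\le z\le\beta$, put
$$\pi(t)=\mathbb P_{te_k}\{\mathcal L(e_k)>p^z\},\qquad y(t)=\Big\{2\log\frac4{\pi(t)+p^{-D}}\Big\}^{1/2}.$$
The derivative $\dot\pi(t)$ is the integral of $\zeta$ over a translated event of $\mathbb P_0$-probability $\pi(t)$. The function $v\sqrt{2\log(4/v)}$ increases on $(0,2]$. So (A.13) gives $\dot y\ge-\sqrt w-1/p$, and hence
$$y(0)\le y(a)+\sqrt{2x\log p}+o(1).$$
Also $\pi(0)\le p^{-z}\pi(a)$. If $\pi(a)\ge p^{1-D}$, this implies $y(0)^2\ge y(a)^2+2z\log p-2\log2$. Combining the two inequalities gives
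$$\pi(a)\le p^{-(z-x)_+^2/(4x)+o(1)}.$$
By the choice of $D$, this also holds when $\pi(a)<p^{1-D}$.

Put $\tilde{\mathcal L}=\min(\mathcal L,p^\beta)$. Use $E\tilde{\mathcal L}^2\le E(\mathcal L\tilde{\mathcal L})$, integrate the tail bound over $z$, and recall the definition of $h$. Uniformly in $B$ and $k$,
$$p^{-\beta}E(\mathcal L-\tilde{\mathcal L})(e_k)+p^{-2\beta}E\tilde{\mathcal L}(e_k)^2\le p^{-h(x)+o(1)}. \tag{A.14}$$

*Step 4: summation.* For a large block, let $\langle\cdot\rangle$ denote the average over unit vectors $v\in\mathbb R^B$. For a small block, let it denote the expectation at $e_k$. Write
$$\mathcal L(e_k)-1=\{\tilde{\mathcal L}(e_k)-\langle\tilde{\mathcal L}\rangle\}+\{(\mathcal L-\tilde{\mathcal L})(e_k)-\langle\mathcal L-\tilde{\mathcal L}\rangle\}+\{\langle\mathcal L\rangle-1\}.$$
All three terms have mean zero, and different blocks are independent. Put $\mathcal J=\mathcal Ip^{2r\eta+o(1)}$, which tends to zero for small $\eta$.

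By rotation invariance, Lemma 7 and (A.14), the first terms contribute $O(\sqrt{\mathcal J})$ to (A.12). By (A.14), the second terms contribute at most $2\mathcal J$.

The third term vanishes on small blocks. On a large block, revealing $\Sigma_B$ can only increase the second moment of a likelihood ratio. So, with $v,v'$ independent and uniform on the sphere,
$$\operatorname{Var}\langle\mathcal L\rangle\le E\exp(a^2v^T\Sigma_B^{-1}v')-1\le e^{a^4K^2/(2b)}-1\le Ca^4/b.$$
The third terms thus contribute at most $Ca^2p^{1/2-\beta}\to0$. This proves (A.12). ∎

### A.5. Proofs of the Corollaries

In Corollary 1, Theorem 2 gives $\mathcal I=p^{1-h(r\omega(H,\gamma))+o(1)}$. Theorem 3 then applies on each side of the stated curve.

For Corollary 2, use consecutive blocks of length $d$, and let $\Sigma^*$ be the block diagonal part of $\Sigma$. The decay assumption gives $\|\Sigma-\Sigma^*\|_F^2=o(p)$. Hence
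$$|\operatorname{tr}\Omega-\operatorname{tr}(\Sigma^*)^{-1}|\le K^2\sqrt p\,\|\Sigma-\Sigma^*\|_F=o(p).$$
Since $d/N\to0$, Theorem 2 gives $\sum_B|B|\omega_B=\operatorname{tr}\Omega+o(p)$. For some $\eta>0$, a positive fraction of the coordinates therefore lies in blocks with $r\omega_B\ge\varrho(\beta)+\eta$. So $\mathcal I\ge p^c$ for some $c>0$, and Theorem 3(a) applies. ∎
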